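\documentclass[preprint,10pt]{elsarticle}
\usepackage{geometry}
\usepackage{amssymb,amsmath,amsfonts}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{example}{Example}[section]
\newtheorem{remark}{Remark}
\newcommand{\A}{\mathcal{A}}
\newcommand{\B}{\mathcal{B}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\prf}{\noindent{\bf Proof.} }
\newcommand{\eprf}{\hfill$\blacksquare$\medskip}
\biboptions{numbers,sort&compress}

\begin{document}

\begin{frontmatter}
\title{A Ramsey theorem for the $Z$-spectral radius, and the failure of
signing and paving for tensors}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
Ger\v{s}gorin-type $Z$-eigenvalue inclusion sets use only the moduli of the
entries. We study how far the signs can lower the $Z$-spectral radius of a real
symmetric tensor of order $m\geq3$. We prove that every $m$-uniform hypergraph
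whose edges pairwise share at most $m-2$ vertices has, for any number of
colours, a Ramsey host with exactly the same $Z$-spectral radius. This gives
symmetric $0$--$1$ tensors, with at most one nonzero entry in each fibre and
with arbitrarily large $Z$-spectral radius, whose radius is not lowered at all by
any symmetric signing or by any paving into a prescribed number of blocks. Hence
the signing and paving theorems of Marcus, Spielman and Srivastava and the
coefficient theorem of Lust-Piquard fail in every order $m\geq3$. We also bound
the size of the failure in dimension $n$. For fixed $m$, almost all symmetric
signings have their $Z$-eigenvalues within $O(\sqrt{\log n})$ times the largest
Euclidean norm of a fibre. For some tensors every signing loses a factor of order
at least $(\log n)^{\theta_m}$, where $\theta_m>0$ and $\theta_m\to1/2$ as
$m\to\infty$.
\end{abstract}
\end{frontmatter}

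\section{Introduction}

Let $m,n\geq2$ and $N=\{1,\ldots,n\}$. We write $\R^{[m,n]}$ for the space of
real tensors $\A=(a_{i_1\cdots i_m})$ with $m$ indices in $N$. A tensor is
symmetric if its entries do not change when the indices are permuted. The tensor
of moduli is denoted by $|\A|$, and inequalities between tensors are entrywise.
For vectors, $\|\cdot\|$ is the Euclidean norm. Put
\[
\A(x^1,\ldots,x^m)=\sum_{i_1,\ldots,i_m\in N}a_{i_1\cdots i_m}x^1_{i_1}\cdots x^m_{i_m},
\qquad
(\A x^{m-1})_i=\sum_{i_2,\ldots,i_m\in N}a_{ii_2\cdots i_m}x_{i_2}\cdots x_{i_m},
\]
and $\A x^m=\A(x,\ldots,x)$. The spectral norm $\|\A\|$ is the maximum of
$|\A(x^1,\ldots,x^m)|$ over real unit vectors.

A real number $\lambda$ is a $Z$-eigenvalue of $\A$ if $\A x^{m-1}=\lambda x$ for
some real unit vector $x$ \cite{qi,lim}. These numbers form the $Z$-spectrum
$\sigma(\A)$, and their largest modulus is the $Z$-spectral radius $\varrho(\A)$
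\cite{cpz}. For symmetric $\A$ they are the critical values of $\A x^m$ on the
unit sphere, and
\begin{equation}\label{eq-banach}
\varrho(\A)=\max_{\|x\|=1}|\A x^m|=\|\A\|,
\end{equation}
where the second equality is Banach's theorem \cite{banach}.

Wang, Zhou and Caccetta \cite{wzc} enclosed $\sigma(\A)$ in sets of Ger\v{s}gorin
and Brauer type. Zhao \cite{zhao} found a tighter set, which yields the following
bound.

\begin{theorem}\emph{\cite[Theorem 2.1]{zhao}}\label{th-zhao}
Let $\A\in\R^{[m,n]}$ and
\[
R_i=\sum_{i_2,\ldots,i_m\in N}|a_{ii_2\cdots i_m}|,\qquad
P_i^j=\sum_{i_2,\ldots,i_m\in N\setminus\{j\}}|a_{ii_2\cdots i_m}|.
\]
Let $\Delta_{i,j}$ be the larger root of
$(z-P_i^j)(z-P_j^i)=(R_i-P_i^j)(R_j-P_j^i)$. Then every $\lambda\in\sigma(\A)$
satisfies $|\lambda|\leq\max_{i\neq j}\min\{R_i,\Delta_{i,j}\}$.
\end{theorem}

All of these sets depend only on $|\A|$. This raises the question of how much the
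moduli say about the $Z$-spectral radius. A \emph{fibre} of $\A$ is a vector
obtained by fixing all indices but one. Let $\phi(\A)$ be the largest Euclidean
norm of a fibre. A \emph{signing} of a nonnegative symmetric tensor $\A$ is a real
symmetric tensor $\B$ with $|\B|=\A$. By (\ref{eq-banach}), every signing satisfies
\begin{equation}\label{eq-range}
\phi(\A)\leq\varrho(\B)\leq\varrho(\A).
\end{equation}
The upper end is attained by $\B=\A$. For matrices, several deep results show that
the radius can be brought far below that end.

\begin{theorem}\label{th-matrix}
\emph{(a) \cite{mss1}} The adjacency matrix of a bipartite graph of maximum degree
$d\geq2$, for which $\phi=\sqrt d$, has a signing of spectral radius at most
$2\sqrt{d-1}$.

\emph{(b) \cite{lp}} For every matrix $A$ there is a matrix $B$ with $|B|\geq|A|$
and $\|B\|\leq C\phi(A)$, where $C$ is an absolute constant.

\emph{(c) \cite{mss2}} For every $\varepsilon>0$ there is an $r$ with the following
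property. If $A$ is a symmetric matrix with zero diagonal, then its index set has a
partition into $r$ classes whose principal submatrices have spectral radius at most
$\varepsilon\varrho(A)$.
\end{theorem}

Part (c) is the paving form of the solution of the Kadison--Singer problem. Part
(a) grew out of the work of Bilu and Linial \cite{bl}. For general graphs the bound
$2\sqrt{d-1}$ can fail \cite{xu,beiruty}, but $(1+\sqrt2)\sqrt{d-1}$ holds
\cite{beiruty}. For tensors, the closest results known to us concern random
entries. Nguyen, Drineas and Tran \cite{ndt} bound the spectral norm by $\phi(\A)$
times a power of $\log n$. Boedihardjo \cite{boed} obtains a bound of order
$\phi(\A)+(\log n)^2\max|a_{i_1\cdots i_m}|$. Sparse random tensors are treated in
\cite{fw,zz}. These results leave open whether well chosen signs remove the
dependence on $n$, as they do for graphs.

In this paper we show that they do not. In every order $m\geq3$ the ratio
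$\varrho(\A)/\phi(\A)$ can be arbitrarily large while \emph{every} signing attains
the upper end of (\ref{eq-range}), and all three parts of Theorem \ref{th-matrix}
fail (Theorem \ref{th-rigid}). The reason is a Ramsey theorem that preserves the
$Z$-spectral radius exactly (Theorem \ref{th-ramsey}). We then prove that, for
fixed $m\geq3$, the worst loss of the best signing against $\phi(\A)$ lies between
two positive powers of $\log n$, whose exponents meet at $1/2$ as $m\to\infty$
(Theorem \ref{th-compare}).

\section{A Ramsey theorem for the $Z$-spectral radius}

From now on $m\geq3$. An $m$-graph is a finite hypergraph whose edges have $m$
vertices. Its adjacency tensor $\A_G$ has entry $1$ at every ordering of every edge
and $0$ elsewhere. We write $\varrho(G)=\varrho(\A_G)$. By (\ref{eq-banach}), this
number is attained at a nonnegative vector, and it does not increase on passing to
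a subgraph. A single edge has radius $m!\,m^{-m/2}$.

We call $G$ a \emph{Steiner} $m$-graph if any two of its edges share at most $m-2$
vertices. Equivalently, each fibre of $\A_G$ has at most one nonzero entry. A copy
of $F$ in $G$ is \emph{closed} if every edge of $G$ with at least $m-1$ vertices in
the copy is an edge of the copy. A closed copy is induced, and a closed copy inside
a closed copy is closed.

\begin{theorem}\label{th-ramsey}
Let $m\geq3$ and $r\geq2$, and let $F$ be a Steiner $m$-graph with at least one
edge. Then there is a Steiner $m$-graph $H$ with
\[
\varrho(H)=\varrho(F)
\]
such that every $r$-colouring of the edges of $H$ contains a monochromatic closed
copy of $F$.
\end{theorem}

We obtain $H$ by the partite construction of Ne\v{s}et\v{r}il and R\"odl
\cite{nr}. The construction is theirs. The new point is that, over a Steiner base,
it does not change the $Z$-spectral radius. Two published results are used.

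\begin{itemize}
\item[(NR)] \cite{nr} For every Steiner $m$-graph $F$ and every $r$ there is a
Steiner $m$-graph $Y$ such that every $r$-colouring of the edges of $Y$ contains a
monochromatic copy of $F$. (The case $r=2$ gives all $r$ by iteration.)
\item[(HJ)] \cite{hj} For every finite nonempty set $E$ and every $r$ there is an
$M$ such that every $r$-colouring of $E^M$ contains a monochromatic line. A
\emph{line} is specified by a nonempty set $J\subseteq\{1,\ldots,M\}$ and letters
$f_j\in E$ for $j\notin J$. It consists of the words that equal $f_j$ at each
$j\notin J$ and are constant on $J$.
\end{itemize}

The first lemma says that certain unions do not increase the radius.

\begin{lemma}\label{lem-glue}
Let the vertex set of an $m$-graph $G$ be partitioned into $U,V_1,\ldots,V_t$.
Suppose that every edge lies in some $U\cup V_j$, and that no edge meets any $V_j$
in exactly one vertex. Then the induced subgraphs $G[U\cup V_j]$ satisfy
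\[
\varrho(G)=\max_j\varrho(G[U\cup V_j]).
\]
\end{lemma}
\prf Only ``$\leq$'' needs proof. Let $x\geq0$ be a unit vector with
$\A_Gx^m=\varrho(G)$. Write $\A_Gx^m=p_0+\sum_jp_j$, where $p_0$ comes from the
edges inside $U$ and $p_j$ from the edges meeting $V_j$. Let $s_j=\|x|_{V_j}\|^2$
and $s=\sum_js_j$. If $s=0$, then $x$ is supported on $U$ and we are done.

For each $j$ with $s_j>0$, let $y^j$ equal $x$ on $U$, $\sqrt{s/s_j}\,x$ on $V_j$,
and $0$ elsewhere. This is a unit vector. An edge meeting $V_j$ has at least two
vertices there, so $\A_G(y^j)^m\geq p_0+(s/s_j)p_j$. Since $p_j=0$ when $s_j=0$,
\[
\sum_{j:\,s_j>0}\frac{s_j}{s}\,\A_G(y^j)^m\geq p_0+\sum_jp_j=\varrho(G).
\]
Hence $\A_G(y^j)^m\geq\varrho(G)$ for some $j$.
\eprf

Now let $G$ be $m$-partite with parts $V_1,\ldots,V_m$, so that its edges are tuples
$e=(e_1,\ldots,e_m)$ with $e_i\in V_i$. Put
\[
\nu(G)=\max\Big\{\sum_{e}x^1_{e_1}\cdots x^m_{e_m}:\ x^i\in\R^{V_i},\ \|x^i\|\leq1\Big\}.
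\]
For two such $m$-graphs, $G\otimes G'$ has parts $V_i\times V_i'$. It has one edge
$((e_1,e_1'),\ldots,(e_m,e_m'))$ for each pair of edges $e,e'$. In particular, the
edges of the power $G^{\otimes M}$ are the words in $E(G)^M$.

A line $L=(J,(f_j))$ in $E(G)^M$ defines an embedding $\iota_L$ of $G$ in
$G^{\otimes M}$. It sends $v\in V_i$ to the word that has $v$ at the positions in
$J$ and the $i$th vertex of $f_j$ at each $j\notin J$. The edges of this copy are
the words of $L$. The inequality in (b) below is the known multiplicativity for
nonnegative tensors \cite{zch}.

\begin{lemma}\label{lem-part}
Let $G$ and $G'$ be $m$-partite Steiner $m$-graphs. Then

\emph{(a)} $\varrho(G)=m!\,m^{-m/2}\nu(G)$;

\emph{(b)} $G\otimes G'$ is Steiner and $\nu(G\otimes G')\leq\nu(G)\nu(G')$;

\emph{(c)} each $\iota_L(G)$ is a closed copy of $G$ in $G^{\otimes M}$.
\end{lemma}
\prf (a) For a unit vector $x$ we have
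$|\A_Gx^m|\leq m!\,\nu(G)\prod_i\|x|_{V_i}\|\leq m!\,m^{-m/2}\nu(G)$. Equality holds
if the $x|_{V_i}$ are maximizers for $\nu(G)$ divided by $\sqrt m$.

(b) If two edges of the product agree in $m-1$ parts, then so do their components,
and the edges are equal. Next, for $x^i\in\R^{V_i\times V_i'}$ and $v\in V_i$, let
$y^i_v$ be the norm of the restriction of $x^i$ to $\{v\}\times V_i'$. Then
$\|y^i\|=\|x^i\|$, and
\[
\sum_{e}\sum_{e'}\prod_ix^i_{(e_i,e_i')}\leq\nu(G')\sum_e\prod_iy^i_{e_i}
\leq\nu(G)\nu(G')\prod_i\|x^i\|.
\]

(c) Suppose that the edge $(g_1,\ldots,g_M)$ has $i$th vertex $\iota_L(v_i)$ for all
$i\neq i_0$. For $j\notin J$, the edge $g_j$ shares $m-1$ vertices with $f_j$, so
$g_j=f_j$. The edges $g_j$ with $j\in J$ all contain the $m-1$ vertices $v_i$, so
they coincide. Thus $(g_1,\ldots,g_M)\in L$.
\eprf

\noindent{\bf Proof of Theorem \ref{th-ramsey}.}
Take $Y$ from (NR). A \emph{picture} is a Steiner $m$-graph $G$ with a map
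$\pi:V(G)\to V(Y)$ that takes each edge bijectively onto an edge of $Y$. For
$e\in E(Y)$, let $G_e$ be the $m$-partite $m$-graph whose parts are the sets
$\pi^{-1}(v)$, $v\in e$, and whose edges are the edges of $G$ over $e$. Call the
picture \emph{good} if
\begin{equation}\label{eq-good}
\varrho(G)=\varrho(F)\qquad\text{and}\qquad\nu(G_e)\leq1\quad\text{for all }e\in E(Y).
\end{equation}

Step I: The first picture. Let $G^0$ be a disjoint union of copies of $F$, one for
each embedding of $F$ in $Y$, and let $\pi$ be given by these embeddings. Lemma
\ref{lem-glue} with $U=\emptyset$ gives $\varrho(G^0)=\varrho(F)$. The edges of
$G^0_e$ are pairwise disjoint, so $\nu(G^0_e)\leq1$ by the Cauchy--Schwarz
inequality. Hence $G^0$ is good.

Step II: Amalgamation. Let $G$ be a good picture and $e\in E(Y)$. We construct a
good picture $G'$ with the following property.
\begin{itemize}
\item[$(*)$] Every $r$-colouring of $E(G')$ contains a closed copy of $G$,
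compatible with $\pi$, in which all edges over $e$ have the same colour.
\end{itemize}
If $G_e$ has no edges, take $G'=G$. Otherwise, take $M$ from (HJ) for the set
$E(G_e)$, and let $X=G_e^{\otimes M}$. For each line $L$ attach to $X$ a copy $G^L$
of $G$. Its vertices over $e$ are identified with their images under $\iota_L$. Its
other vertices form a new set $V_L$, and these sets are pairwise disjoint. Let $G'$
be the union of $X$ and all the $G^L$, with the natural map $\pi$.

Since $Y$ is Steiner, every edge $f\neq e$ of $Y$ has at least two vertices outside
$e$. Therefore
\begin{equation}\label{eq-two}
\text{every edge of $G^L$ that is not in $X$ has at least two vertices in $V_L$.}
\end{equation}
We check the required properties in turn.

(i) \emph{$G'$ is Steiner.} By Lemma \ref{lem-part}(b), $X$ is Steiner. Suppose that
an edge of $G^L$ outside $X$ shares $m-1$ vertices with a second edge. By
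(\ref{eq-two}), one shared vertex is in $V_L$. Then both edges belong to $G^L$,
which is impossible.

(ii) \emph{Property $(*)$ holds.} An edge of $X$ with at least $m-1$ vertices in
$G^L$ belongs to $G^L$ by Lemma \ref{lem-part}(c). An edge outside $X$ and $G^L$ has
at most $m-2$ vertices in $G^L$ by (\ref{eq-two}). So every $G^L$ is closed, and
(HJ) gives $(*)$.

(iii) \emph{$\nu(G'_f)\leq1$ for all $f$.} For $f=e$ we have
$\nu(X)\leq\nu(G_e)^M\leq1$. For $f\neq e$, number the vertices of $f$ so that the
first two lie outside $e$. Each vertex in the first two parts of $G'_f$ belongs to
exactly one $G^L$, and so does each edge of $G'_f$. Hence, if $\|x^i\|\leq1$,
\[
\sum_{g\in E(G'_f)}\prod_ix^i_{g_i}
\leq\nu(G_f)\sum_L\prod_i\big\|x^i|_{G^L}\big\|
\leq\sum_L\big\|x^1|_{G^L}\big\|\,\big\|x^2|_{G^L}\big\|\leq1.
\]

(iv) \emph{$\varrho(G')=\varrho(F)$.} By (\ref{eq-two}), Lemma \ref{lem-glue}
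applies with $U=V(X)$ and the classes $V_L$. It gives
$\varrho(G')=\max_L\varrho(X\cup G^L)$. Fix $L$, and apply the lemma to $X\cup G^L$
with
\[
U=V(X)\cap V(G^L),\qquad V_1=V(X)\setminus U,\qquad V_2=V_L.
\]
No edge meets $V_1$ in exactly one vertex, by Lemma \ref{lem-part}(c). No edge meets
$V_2$ in exactly one vertex, by (\ref{eq-two}). The two induced subgraphs are $X$
and $G^L$. Thus $\varrho(G')=\max\{\varrho(X),\varrho(G)\}$. Finally,
$\varrho(X)\leq m!\,m^{-m/2}\leq\varrho(F)$, because $\nu(X)\leq1$ and $F$ has an
edge. So $G'$ satisfies (\ref{eq-good}).

Step III: Iteration. List the edges of $Y$ as $e^1,\ldots,e^h$. Obtain $G^k$ from
$G^{k-1}$ by Step II with $e=e^k$, and let $H=G^h$. Then $H$ is Steiner and
$\varrho(H)=\varrho(F)$.

Given an $r$-colouring of $E(H)$, apply $(*)$ for $k=h,h-1,\ldots,1$. We obtain a
closed copy of $G^0$ in which the colour of an edge depends only on its image in
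$Y$. This defines a colouring of $E(Y)$, where edges with no preimage are coloured
arbitrarily. By (NR), some embedding of $F$ in $Y$ is monochromatic. The
corresponding copy of $F$ in $G^0$ is monochromatic and closed in $H$.
\eprf

\begin{remark}\emph{
The Steiner hypothesis is necessary even for a bound independent of $r$. Suppose
that two edges of $F$ share $m-1$ vertices. Let $H$ be any $m$-graph in which every
$r$-colouring contains a monochromatic $F$, and put $d=\phi(\A_H)^2$. Each edge of
$H$ shares $m-1$ vertices with at most $m(d-1)$ others. A greedy colouring with $md$
colours therefore avoids $F$. Hence $r<md$, and $\varrho(H)>\sqrt{r/m}$ by
(\ref{eq-range}).
}\end{remark}

\section{The failure of signing and paving for symmetric tensors}

We now apply Theorem \ref{th-ramsey} to the addition table of a group.

\begin{theorem}\label{th-rigid}
Let $m\geq3$, $r\geq2$ and $K>0$. For some $n$ there is a symmetric $0$--$1$ tensor
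$\A\in\R^{[m,n]}$, whose entries with a repeated index are zero, such that
$\phi(\A)=1$, $\varrho(\A)\geq K$, and the following hold.

\emph{(a)} Every signing $\B$ of $\A$ satisfies
\[
\{-\varrho(\A),\varrho(\A)\}\subseteq\sigma(\B)\subseteq[-\varrho(\A),\varrho(\A)].
\]

\emph{(b)} Every real symmetric $\B$ with $|\B|\geq\A$ satisfies
$\varrho(\B)\geq\varrho(\A)$.

\emph{(c)} For every partition of $N$ into $r$ classes, the principal subtensor on
one of the classes has $Z$-spectral radius $\varrho(\A)$.

\emph{(d)} If $\A$ is a sum of $r$ symmetric $0$--$1$ tensors, then one of them has
$Z$-spectral radius $\varrho(\A)$.
\end{theorem}
\prf For $\Gamma=\mathbb{Z}_2^k$, let $T$ be the $m$-partite $m$-graph on
$\{1,\ldots,m\}\times\Gamma$ whose edges are the sets $\{(1,g_1),\ldots,(m,g_m)\}$
with $g_1+\cdots+g_m=0$. It is Steiner. Fixing $g_3,\ldots,g_m$ and using the
Cauchy--Schwarz inequality, we get
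\[
\sum_{g_1+\cdots+g_m=0}\ \prod_ix^i_{g_i}\leq\|x^1\|\,\|x^2\|\prod_{i\geq3}\|x^i\|_1
\leq|\Gamma|^{(m-2)/2}\prod_i\|x^i\|,
\]
with equality for positive constant vectors. By Lemma \ref{lem-part}(a),
\begin{equation}\label{eq-T}
\varrho(T)=m!\,m^{-m/2}|\Gamma|^{(m-2)/2}.
\end{equation}

Let $D$ be the $m$-graph of lines in $\{1,\ldots,m\}^M$, where $M$ is given by (HJ)
for $r$ colours. Two lines share at most one point, so $D$ is Steiner. Choose $k$ so
that $\varrho(T)\geq\max\{K,\varrho(D)\}$, and let $F$ be the disjoint union of $T$
and $D$. Take $H$ from Theorem \ref{th-ramsey} for $F$ and $2^r$ colours, and put
$\A=\A_H$. Then $\phi(\A)=1$, and $\varrho(\A)=\varrho(F)=\varrho(T)$ by Lemma
\ref{lem-glue}.

(a) Colour each edge of $H$ by the sign of the corresponding entry of $\B$. There is
a monochromatic induced copy of $T$. On it $\B$ equals $\pm\A_T$. Negating the
coordinates in one part reverses the sign of $\A_Tx^m$. So $\B x^m$ takes both
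values $\pm\varrho(\A)$ on the unit sphere. By (\ref{eq-range}) these are its
extreme values, and hence they are $Z$-eigenvalues.

(b) Colour the edges in the same way. After replacing $\B$ by $-\B$ if necessary, we
have a copy of $T$ on whose edges the entries of $\B$ are at least $1$. The other
entries of $\B$ are arbitrary, and we remove them by averaging. Choose a character
$\chi:\Gamma\to\{\pm1\}$ and signs $s_1,\ldots,s_m$ independently and uniformly.
Define a unit vector supported on the copy by
\[
x_{(i,g)}=\frac{s_i\chi(g)}{\sqrt{m|\Gamma|}}.
\]
The expectation of $s_1\cdots s_m\,x_{u_1}\cdots x_{u_m}$ vanishes unless each part
occurs exactly once among $u_1,\ldots,u_m$ and their group elements add up to $0$.
In that case $\{u_1,\ldots,u_m\}$ is an edge of $T$, and the expectation is
$(m|\Gamma|)^{-m/2}$. By (\ref{eq-T}),
\[
\varrho(\B)\geq\mathbb{E}\big[s_1\cdots s_m\,\B x^m\big]
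\geq m!\,|\Gamma|^{m-1}(m|\Gamma|)^{-m/2}=\varrho(\A).
\]

(c) Colour each edge by the set of classes that it meets, and take a monochromatic
copy of $F$. By the choice of $D$, one edge of this copy lies inside a single class.
Hence all of its edges lie inside that class. The radius of the corresponding
principal subtensor is at least $\varrho(F)$ and at most $\varrho(H)$.

(d) The summands are the colour classes of an $r$-colouring of $E(H)$, so one of
them contains $F$.
\eprf

\begin{remark}\emph{
Parts (a)--(c) contradict the tensor versions of the corresponding parts of Theorem
\ref{th-matrix}, whatever constants depending on $m$ are allowed. In particular,
paving fails for every $\varepsilon<1$, even if all fibres are assumed to be
arbitrarily small relative to the radius.
}\end{remark}

\section{Bounds for the smallest $Z$-spectral radius of a signing}

The tensors of Theorem \ref{th-rigid} have enormous dimension. In this section we
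bound the effect in a given dimension. We begin with an inclusion theorem for almost
all signings. The proof of Theorem \ref{th-zhao} uses the two largest coordinates of
an eigenvector. Here we order all coordinates and group them dyadically, in the
manner of the net arguments in \cite{fw,ndt}.

\begin{theorem}\label{th-upper}
Let $\A\in\R^{[m,n]}$ be nonnegative and symmetric, and let $\B$ be a uniformly
random signing of $\A$. With probability at least $1-n^{-4}$,
\[
\sigma(\B)\subseteq\Big\{z\in\R:\ |z|\leq8\sqrt{m\cdot m!\,\ln(5mn^2)}\ \phi(\A)\Big\}.
\]
\end{theorem}
\prf Put $Q=5mn^2$ and $\Lambda=\{y\in(2mn)^{-1}\mathbb{Z}^n:\|y\|\leq1\}$. Rounding
a unit vector $x$ towards zero gives $y\in\Lambda$ with $\|x-y\|\leq1/(2m)$. Then
$|\B x^m-\B y^m|\leq\|\B\|/2$, and (\ref{eq-banach}) gives
\begin{equation}\label{eq-net}
\varrho(\B)\leq2\max_{y\in\Lambda}|\B y^m|.
\end{equation}

For $y\in\Lambda$, order the indices so that $|y_{k_1}|\geq\cdots\geq|y_{k_n}|$. For
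$0\leq t\leq\log_2n$, let $I_t=\{k_s:2^t\leq s<2^{t+1},\ s\leq n\}$. Let $y^{(t)}$
be the restriction of $y$ to $I_0\cup\cdots\cup I_t$, and let $y^{(-1)}=0$. Put
\[
h_t=|y_{k_{2^t}}|,\qquad
w_t=\sum_{i\in I_t}\ \sum_{i_2,\ldots,i_m\in N}a_{ii_2\cdots i_m}^2y_{i_2}^2\cdots y_{i_m}^2.
\]
For $t\geq1$ we have $2^{t-1}h_t^2\leq\sum_{2^{t-1}<s\leq2^t}y_{k_s}^2$. Also the sets
$I_t$ are disjoint. Therefore
\begin{equation}\label{eq-sums}
\sum_t2^th_t^2\leq2,\qquad\sum_tw_t\leq\phi(\A)^2.
\end{equation}

The increment $Z_t=\B(y^{(t)})^m-\B(y^{(t-1)})^m$ is a linear combination of
independent signs, one for each multiset of $m$ indices. Let $v_t$ be the sum of the
squares of its coefficients. Only multisets meeting $I_t$ contribute, and each has
at most $m!$ orderings. By the symmetry of $\A$,
\begin{equation}\label{eq-var}
v_t\leq m!\sum_{\{i_1,\ldots,i_m\}\cap I_t\neq\emptyset}
a_{i_1\cdots i_m}^2y_{i_1}^2\cdots y_{i_m}^2\leq m\cdot m!\,h_t^2w_t,
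\end{equation}
where the sum is over ordered tuples. By Hoeffding's inequality, the event
$Z_t^2>2^{t+3}v_t\ln Q$ has probability at most $2Q^{-2^{t+2}}$.

This event depends on $y$ only through the pair $(y^{(t-1)},y^{(t)})$. For fixed
$t$, the pair is determined by a list of $\min\{n,2^{t+1}-1\}$ indices with their
values. Each item has at most $n(4mn+1)\leq Q$ possibilities, so there are at most
$Q^{2^{t+1}}$ pairs. The probability that any of these events occurs is thus at most
$\sum_t2Q^{-2^{t+1}}\leq4Q^{-2}\leq n^{-4}$.

If none occurs, then (\ref{eq-sums}), (\ref{eq-var}) and the Cauchy--Schwarz
inequality give, for every $y\in\Lambda$,
\[
|\B y^m|\leq\sum_t|Z_t|\leq\sqrt{8m\cdot m!\,\ln Q}\ \sum_t2^{t/2}h_t\sqrt{w_t}
\leq4\sqrt{m\cdot m!\,\ln Q}\ \phi(\A).
\]
Now apply (\ref{eq-net}).
\eprf

Next we show that even the best signing can lose a power of $\ln n$. Put
\[
\gamma_m=\sqrt m\,\Big(1-\frac1m\Big)^{(m-1)/2},\qquad
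\theta_m=\frac{\ln\gamma_m}{\ln(m+1)}.
\]
Since $m/\mathrm{e}<\gamma_m^2<m$, we have $\theta_m>0$ for $m\geq3$, and
$\theta_m\to1/2$ as $m\to\infty$.

\begin{theorem}\label{th-lower}
For every $m\geq3$ there is $c_m>0$ with the following property. For every $n\geq m$
there is a symmetric $0$--$1$ tensor $\A\in\R^{[m,n]}$ with $\phi(\A)=1$ such that
every $\B\in\R^{[m,n]}$ with $|\B|\geq\A$, symmetric or not, satisfies
\[
\|\B\|\geq c_m(\ln n)^{\theta_m}.
\]
\end{theorem}

The proof needs a small host for one simple configuration. Write
$[q]=\{1,\ldots,q\}$. We regard a set $E\subseteq[q]^m$ as an $m$-partite $m$-graph.
It is Steiner exactly when each axis-parallel line contains at most one of its
points. A \emph{star with centre} $u\in[q]^m$ is a set of $m$ points, the $i$th of
which differs from $u$ in the $i$th coordinate and in no other. A Steiner set
contains at most one star with a given centre.

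The next lemma uses the dense model argument of \cite{gowers,rttv}, applied to a
random set as in \cite{cg}. The dense count (\ref{eq-holder}) is known; see
\cite{fsssz}. For $m=3$ a star is a loose triangle, and the corresponding extremal
problem in random hypergraphs is studied in \cite{nsv}.

\begin{lemma}\label{lem-star}
Let $q$ be a positive multiple of $4m$, and let $\eta=12m^{3/2}q^{-1/2}$. There is a
nonempty Steiner set $E\subseteq[q]^m$ with the following property. If $S\subseteq E$
and $|S|=\delta|E|$, then the proportion of points of $[q]^m$ that are centres of
stars contained in $S$ is at least
\[
\Big(\frac{\delta}{8m}\Big)^{m+1}-\eta.
\]
\end{lemma}
\prf For a function $f$ on $[q]^m$, let $\langle f\rangle$ be its mean, and let $f_i$
be its average over the $i$th coordinate. Let $\mathcal{T}$ be the family of products
$\prod_{i<j}\tau_{ij}$, where $\tau_{ij}$ is a $0$--$1$ function that does not depend
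on coordinates $i$ and $j$. Then $|\mathcal{T}|\leq2^{\binom m2q^{m-2}}$, so
$2\ln(2|\mathcal{T}|)\leq m^2q^{m-2}$. Let $\Psi$ be the convex hull of
$\mathcal{T}\cup(-\mathcal{T})$, and write $\psi_+=\max\{\psi,0\}$.

Step I: The choice of $E$. Let $p=q^{m-1}/(4m)$, and take independent uniform points
$X_1,\ldots,X_p$ of $[q]^m$. Put
\[
\Xi=\sup_{\psi\in\Psi}\Big(\frac1p\sum_{a=1}^p\psi_+(X_a)-\langle\psi_+\rangle\Big).
\]
Since $0\in\Psi$, we have $\Xi\geq0$. Let $\epsilon_a$ be independent uniform signs.
We use, in this order, symmetrization, the contraction principle for the
$1$-Lipschitz map $t\mapsto t_+$, and the maximal inequality for $2|\mathcal{T}|$
Rademacher sums \cite[Sections 2.5 and 11.3]{blm}:
\[
\mathbb{E}\,\Xi\leq\frac2p\,\mathbb{E}\sup_{\psi\in\Psi}\sum_a\epsilon_a\psi_+(X_a)
\leq\frac2p\,\mathbb{E}\sup_{\psi\in\Psi}\sum_a\epsilon_a\psi(X_a)
\leq2\sqrt{\frac{2\ln(2|\mathcal{T}|)}{p}}\leq\frac\eta3.
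\]
Call $a$ bad if some $X_b$ with $b\neq a$ differs from $X_a$ in at most one
coordinate. This has probability at most $pmq^{1-m}=1/4$. By Markov's inequality,
$\Xi>\eta$ has probability at most $1/3$, and more than $p/2$ indices are bad with
probability at most $1/2$. Fix an outcome for which neither happens. Let $E$ consist
of the points $X_a$ with $a$ not bad. Then $E$ is Steiner and $|E|\geq p/2$.

Step II: A dense model. Given $S$, let $g=(q^m/p)\mathbf{1}_S$. Then
$\langle g\rangle\geq\delta/2$. For $\psi\in\Psi$,
\[
\langle g\psi\rangle\leq\frac1p\sum_a\psi_+(X_a)\leq\langle\psi_+\rangle+\eta
=\max_{0\leq f\leq1}\langle f\psi\rangle+\eta.
\]
By the minimax theorem and the symmetry of $\Psi$, there is $f:[q]^m\to[0,1]$ such
that
\begin{equation}\label{eq-model}
|\langle(g-f)\psi\rangle|\leq\eta\qquad\text{for all }\psi\in\Psi.
\end{equation}
In particular $\langle f\rangle\geq\delta/2-\eta$. With the convention $0/0=0$ we have
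$\langle f/f_i\rangle\leq1$, and H\"older's inequality gives
\begin{equation}\label{eq-holder}
\langle f\rangle^{m+1}\leq\Big\langle f\prod_if_i\Big\rangle\prod_i\Big\langle\frac f{f_i}\Big\rangle
\leq\Big\langle\prod_if_i\Big\rangle.
\end{equation}
Hence $\langle\prod_if_i\rangle\geq(\delta/2)^{m+1}-(m+1)\eta$.

Step III: Counting. Since $S$ is Steiner, $g_i(u)=4m$ if the line through $u$ in
direction $i$ meets $S$, and $g_i(u)=0$ otherwise. We have
\[
\Big\langle\prod_ig_i\Big\rangle-\Big\langle\prod_if_i\Big\rangle
=\sum_i\Big\langle(g_i-f_i)\prod_{j<i}f_j\prod_{j>i}g_j\Big\rangle.
\]
In the $i$th term, fix the value of the $i$th coordinate in the last $m-1$ factors,
and call their product $\Phi$. The factor with index $j$ now depends on neither
coordinate $i$ nor coordinate $j$, and it takes values in $[0,4m]$. Writing each
factor as an integral over its level sets shows that $\Phi/(4m)^{m-1}\in\Psi$. Since
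$\Phi$ does not depend on coordinate $i$, we have
$\langle(g_i-f_i)\Phi\rangle=\langle(g-f)\Phi\rangle$. By (\ref{eq-model}), and after
averaging over the fixed value, the $i$th term has modulus at most $(4m)^{m-1}\eta$.

Every $u\notin S$ with $\prod_ig_i(u)\neq0$ is the centre of a star in $S$. Also
$|S|/q^m\leq1/(4mq)$. The proportion of centres is therefore at least
\[
\frac{(\delta/2)^{m+1}-(m+1)\eta-m(4m)^{m-1}\eta}{(4m)^m}-\frac1{4mq}
\geq\Big(\frac\delta{8m}\Big)^{m+1}-\eta,
\]
because each of the three error terms is at most $\eta/4$.
\eprf

\noindent{\bf Proof of Theorem \ref{th-lower}.}
Let $\delta_1=1/2$ and $\delta_{j+1}=\frac12(\delta_j/(8m))^{m+1}$. Let $q_j$ be the
least positive multiple of $4m$ with $12m^{3/2}q_j^{-1/2}\leq\delta_{j+1}$, and take
$E_j\subseteq[q_j]^m$ from Lemma \ref{lem-star}. By Lemma \ref{lem-part}(b),
$H_\ell=E_1\otimes\cdots\otimes E_\ell$ is Steiner. The recursion gives
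$\ln(1/\delta_j)=O_m((m+1)^j)$. Hence the number $n_\ell=mq_1\cdots q_\ell$ of
vertices of $H_\ell$ satisfies
\begin{equation}\label{eq-size}
\ln n_\ell\leq C(m+1)^\ell,
\end{equation}
where $C$ depends only on $m$.

Let $|\B|\geq\A_{H_\ell}$. Assign to each edge the entry of $\B$ whose indices are its
vertices, in the order of the parts. After replacing $\B$ by $-\B$ if necessary, the
edges with entry at least $1$ form a set $S\subseteq E_1\times\cdots\times E_\ell$ of
density at least $\delta_1$.

We choose stars $W_j\subseteq E_j$ one at a time so that, for $j=1,\ldots,\ell+1$,
\[
S_j=\{w\in E_j\times\cdots\times E_\ell:\ W_1\times\cdots\times W_{j-1}\times\{w\}\subseteq S\}
\]
has density at least $\delta_j$. This holds for $j=1$. Suppose that it holds for some
$j\leq\ell$. Apply Lemma \ref{lem-star} to the sections $\{e\in E_j:(e,w)\in S_j\}$,
where $w\in E_{j+1}\times\cdots\times E_\ell$. By Jensen's inequality, the mean
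proportion of centres is at least $(\delta_j/(8m))^{m+1}-\delta_{j+1}=\delta_{j+1}$.
So some point is a centre for a proportion at least $\delta_{j+1}$ of the sections.
Let $W_j$ be the unique star in $E_j$ with this centre. This completes the induction.
For $j=\ell+1$ we obtain
\[
W_1\times\cdots\times W_\ell\subseteq S.
\]

In each coordinate the star $W_j$ takes two values. Label the value of the centre $0$
and the other value $1$. The vertices of $W_1\otimes\cdots\otimes W_\ell$ in part $i$
are then labelled by words $\alpha^i\in\{0,1\}^\ell$. Its $m^\ell$ edges are the
tuples with $\alpha^1+\cdots+\alpha^m=(1,\ldots,1)$. Let $\omega_1,\ldots,\omega_\ell$
be independent and uniform on the complex unit circle. Define a complex unit vector
$z^i$, supported on these vertices of part $i$, by
\[
z^i_\alpha=\prod_{j:\,\alpha_j=0}\sqrt{1-\frac1m}\ \prod_{j:\,\alpha_j=1}\frac{\omega_j}{\sqrt m}.
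\]
In the expectation of $\overline{\omega_1\cdots\omega_\ell}\,\B(z^1,\ldots,z^m)$ only
these edges survive. Thus the expectation is real and is at least
\[
m^\ell\Big(m^{-1/2}\big(1-1/m\big)^{(m-1)/2}\Big)^\ell=\gamma_m^\ell.
\]
Splitting each $z^i$ into real and imaginary parts gives
$|\B(z^1,\ldots,z^m)|\leq2^{m/2}\|\B\|$. Hence
\begin{equation}\label{eq-gain}
\|\B\|\geq2^{-m/2}\gamma_m^\ell=2^{-m/2}\big((m+1)^\ell\big)^{\theta_m}.
\end{equation}

If $\ln n\geq C(m+1)$, take the largest $\ell$ with $C(m+1)^\ell\leq\ln n$. By
(\ref{eq-size}), we may add isolated vertices to $H_\ell$ to reach dimension $n$.
Since $(m+1)^\ell>\ln n/(C(m+1))$, the claim follows from (\ref{eq-gain}). For the
finitely many remaining $n$, take a single edge and decrease $c_m$.
\eprf

Theorems \ref{th-upper} and \ref{th-lower}, with (\ref{eq-banach}), give the following
comparison between the best signing and the fibre norm.

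\begin{theorem}\label{th-compare}
For $n\geq m\geq3$, let
\[
\kappa_m(n)=\sup_{\A}\ \min_{\B}\ \frac{\varrho(\B)}{\phi(\A)},
\]
where $\A$ runs over the nonzero nonnegative symmetric tensors in $\R^{[m,n]}$ and $\B$
over the signings of $\A$. There are $c_m,C_m>0$ such that
\[
c_m(\ln n)^{\theta_m}\leq\kappa_m(n)\leq C_m(\ln n)^{1/2}.
\]
Consequently, $1/2$ is the least exponent $\theta$ for which
$\kappa_m(n)=O_m((\ln n)^\theta)$ holds for all $m\geq3$.
\end{theorem}

We end with two examples of order $m=3$. Both use the table $T$ from the proof of
Theorem \ref{th-rigid}.

\begin{example}\emph{
Let $|\Gamma|=8$. By (\ref{eq-T}),
\[
\varrho(T)=4\sqrt{2/3}\approx3.2660.
\]
Sign the edges by the multiplication table of the octonions. The trilinear form
becomes $\langle xy,z\rangle$, which has norm $1$. So this signing $\B$ has
\[
\varrho(\B)=2/\sqrt3\approx1.1547,
\]
the radius of a single edge. Theorem \ref{th-ramsey} places $T$ in a larger Steiner
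$3$-graph all of whose signings have radius exactly $4\sqrt{2/3}$.
}\end{example}

\begin{example}\emph{
Let $|\Gamma|=d$, so that $n=3d$ and every row sum of $\A_T$ is $2d$. Let $\B$ be a
signing of $\A_T$. Theorem \ref{th-zhao} gives
\[
\varrho(\B)\leq2d.
\]
The best bound valid for all signings is
\[
\varrho(\B)\leq2\sqrt{d/3}.
\]
For all but a fraction $(3d)^{-4}$ of the signings, Theorem \ref{th-upper} gives
\[
\varrho(\B)\leq8\sqrt{18\ln(135d^2)}.
\]
}\end{example}

\begin{remark}\emph{
A direct sum of the tensors in Theorem \ref{th-lower} is an infinite $0$--$1$ array
with at most one nonzero entry in each fibre. No bounded real $m$-linear form on
$\ell_2$ has coefficients that dominate this array in modulus.
}\end{remark}

\section{Conclusions}

For every $m\geq3$, a Steiner $m$-graph has Ramsey hosts with the same $Z$-spectral
radius. As a result, the moduli of a symmetric tensor can determine its $Z$-spectral
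radius exactly even when that radius is arbitrarily large compared with every fibre,
and the matrix theorems on signing, domination and paving do not extend to tensors.
For fixed $m$, the moduli always determine the smallest radius of a signing within a
factor $O(\sqrt{\log n})$ through the fibre norm, and no smaller exponent works for all
orders. We have not determined the exact growth of $\kappa_m(n)$ for a fixed order. For
$m=3$ our two exponents are $\theta_3\approx0.104$ and $1/2$.

\end{document}
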